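\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Algorithmic Barrier for Hypergraph Bisection]{The Algorithmic Barrier for Planted Hypergraph Bisection with Edges of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The planted partition model for non-uniform hypergraphs allows edges of every size, with a separate probability tensor for each size. Its computational thresholds have been studied for bounded edge sizes and for special tensors. In this paper, we locate the threshold for two equal classes, up to polylogarithmic factors, when the edge sizes and the tensors vary freely with the number $n$ of nodes. It is governed by one explicit function $R$. For every model with polynomially many edges, if $R(q)$ is large at all scales $q$ between about $n^{-1/2}$ and $1$, a polynomial time algorithm recovers the partition exactly. Under a noise condition, if $R(q)$ is small at a single such scale, polynomials of degree about $nq^2$ have vanishing correlation with the partition. In particular, the Kesten--Stigum condition is neither necessary nor sufficient even in the simplest assortative model, where the threshold jumps as the edge size crosses $\sqrt n$.
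\end{abstract}
\maketitle

\section{Introduction}
Group interactions come in very different sizes. A net in a circuit may join two components or thousands, and an attribute in a categorical database may be shared by a constant fraction of the records. Such data are modeled by non-uniform hypergraphs, and clustering them is a hypergraph partitioning problem. A theory of this problem should say how edges of different sizes combine to make partitioning tractable.

\subsection*{Graph partitioning and the Kesten--Stigum bound}
For the sparse stochastic block model with two symmetric classes, the answer is given by one number, the Kesten--Stigum ratio. As predicted by \citet{DKMZ}, a partition correlated with the planted one can be found efficiently when the ratio exceeds one \citep{Mas,MNS2}, and cannot be found otherwise \citep{MNS1}. In models where an information-theoretic converse is unavailable, the usual evidence for hardness is the failure of low-degree polynomial estimators \citep{SW22,SW25}.

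\subsection*{Hypergraph partitioning}
\citet{GD} introduced a planted model for non-uniform hypergraphs in which the largest edge size may grow with $n$, up to $n$ itself. They proved consistency of a spectral algorithm, observed that reducing a hypergraph to a graph may lose information, and left the following problem open.
\vskip0.5ex
\noindent{\it Question:} For which parameters of this model can the planted partition be found efficiently?
\vskip0.5ex\noindent
Later work has concentrated on bounded edge sizes. The Kesten--Stigum bound predicted by \citet{ACKZ} is attained in uniform hypergraphs \citep{PZ,SZ}. \citet{FSZ} attain it in non-uniform hypergraphs, where for two classes the ratios of the different sizes add, as conjectured by \citet{CEH}. They treat the parameters as constants, and note that the degrees and the number of layers may be polylogarithmic. Consistency and exact recovery for bounded sizes are studied by \citet{DWZ} and \citet{DW}, and low-degree lower bounds at fixed order by \citet{Kun} and \citet{FS}. If the first informative moment of a constraint has order $j$, planted constraint satisfaction has its barrier near $n^{j/2}$ constraints \citep{FPV1,FPV2,BHLM}. Large edges of one special form occur in the bipartite block model \citep{FPV1,FP}. To our knowledge, no criterion covers arbitrary tensors, or a mixture of sizes of different polynomial orders.

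\subsection*{Contributions}
We give such a criterion for two equal classes. We attach to the model a \emph{gain} $R(q)$, $0<q\le1$, which is a sum of one-dimensional integrals. Up to polylogarithmic factors, the barrier is
\[
\min_{n^{-1/2}\le q\le 1}R(q)\approx1 .
\]
Above it, we recover the partition exactly in polynomial time, with no assumption on the tensors (Theorem~\ref{thm_easy}). Below it, we prove a low-degree estimation lower bound under a noise condition (Theorem~\ref{thm_hard}). The degree in this bound can be nearly linear in $n$.

The criterion reveals two effects of large edges. In the assortative model, the threshold is discontinuous at edge size $\sqrt n$; a transition at $\sqrt n$ \emph{communities} was found for graphs by \citet{CMSW}. Moreover, edges of different sizes can work in relay, each size carrying the estimate across its own range of scales. Two models with the same, diverging, Kesten--Stigum ratio can lie on opposite sides of the barrier.

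We draw on several earlier ideas. A condition at all overlaps is familiar from state evolution \citep{LKZ} and from the Franz--Parisi criterion for Gaussian additive models \citep{TWZ}. The role of matching moments is as in \citet{FPV2} and \citet{DKS}. The first stage of our algorithm adapts power iteration with fresh samples \citep{FPV1} and the kernel $U$-statistic of \citet{DLB}. For the lower bound, we replace the hypergraph by random queries to parities of the labels, in a way that preserves the degree of an estimator. This is a low-degree analogue of information percolation \citep{PW,AB}, and the remaining count of short derivations is in the spirit of \citet{Gri}.

\subsection*{Organization}
Section~\ref{sec_model} defines the model and its gain, and Section~\ref{sec_alg} describes the algorithm. Section~\ref{sec_main} states the two theorems and derives them from a series of lemmas. Special cases are studied in Section~\ref{sec_cases}, and Section~\ref{sec_conc} discusses what remains open. The appendices prove the lemmas.

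\subsection*{Notations}
We put $\ell=\ln n$ and $J=\lceil\ell\rceil$, and assume throughout that $n$ is large. The letters $c,C$ denote positive absolute constants. When an order $j\ge1$ is under discussion, $x\lesssim x'$ means $x\le\ell^{Cj}x'$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $(x)_j$ for the falling factorial, $x^A=\prod_{i\in A}x_i$, $\s_j(x)=\sum_{|A|=j}x^A$, and $\circ$ for the entrywise product. The letter $G$ denotes an independent standard Gaussian variable or vector.

\section{Planted Bisection in Random Hypergraphs}\label{sec_model}
\subsection{The model}
Let $n$ be even, and let $\sigma\in\{\pm1\}^n$ have sum zero. For $m=2,\ldots,n/2$, let $B^{(m)}$ be a non-negative symmetric tensor of order $m$ and dimension two, which may depend on $n$ in any way. Independently, each set $e$ of $m$ nodes occurs as an edge
\[
h_e\sim\mathrm{Poisson}(p_e)\quad\text{times},\qquad p_e=B^{(m)}(\sigma_i:i\in e).
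\]
Let $N_m=\sum_{|e|=m}p_e$. We assume that $N=\sum_mN_m\le n^\kappa$ for a fixed $\kappa\ge1$. This is the model of \citet{GD} for two equal classes, with Poisson in place of Bernoulli variables, so that the edges can be split into independent samples. We stop at size $n/2$ because an edge and its complement carry the same information.

The \emph{imbalance} of an edge is $z(e)=|e|^{-1/2}\sum_{i\in e}\sigma_i$, and its \emph{type} is $(|e|,z(e))$. Given its type, an edge is uniformly distributed. Let $P_m$ be the law of the imbalance of an edge of size $m$, and let $\nu_m$ be that of a uniformly random $m$-set. By \citet{Hoe}, $\nu_m$ is sub-Gaussian with variance proxy one.

\subsection{The gain}
For $0<q\le1$, let $f_m$ and $g_m$ be the densities of $\sqrt q\,Z+G$ when $Z\sim P_m$ and $Z\sim\nu_m$, respectively. The gain at scale $q$ is
\begin{equation}\label{eq_R}
R(q)=\sum_mN_m\Big(1-\int f_m^{1-\ep}g_m^{\ep}\Big),\qquad \ep=\frac1{2+nq^2}.
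\end{equation}
Informally, an estimate with squared correlation $q$ with $\sigma$ sees each imbalance through the channel $z\mapsto\sqrt q\,z+G$, and $R(q)$ measures the factor by which one pass over the edges can increase $q$. For orientation, suppose that the edges have one bounded size, and that the moments of $P_m$ and $\nu_m$ first differ at order $j$, by a constant. Then $R(q)$ is of order $Nq^{j-2}/n$ for $q\ge n^{-1/2}$. This is the Kesten--Stigum ratio for $j=2$, and gives the threshold $N\approx n^{j/2}$ for $j>2$. For large edges, $R$ need not be monotone.

\section{A Multi-scale Partitioning Algorithm}\label{sec_alg}
The algorithm knows the expected number of edges of each type. It splits the edges at random among $2\lceil\ell^{10}\rceil$ independent \emph{runs}. In the description of a run, $p_e$ and $N_m$ refer to its own share. The parameter $\Lambda$ is a sufficiently large absolute power of $\ell$.

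A run picks, uniformly at random, three groups $I_1,I_2,I_3$ of $\lfloor n/12\rfloor$ ordered pairs $(a_i,b_i)$, all nodes being distinct. It assigns each edge to a \emph{pool} with probability $1/2$, to each of $3J$ \emph{batches} with probability $\ell^{-3}$, and otherwise discards it. For an edge $e$ of size $m$, put
\[
\xi_i=\1\{a_i\in e\}-\1\{b_i\in e\},\quad X(e)=\frac{\sqrt n}{2\sqrt m}\,\xi,\quad \theta_i=\frac{\sigma_{a_i}-\sigma_{b_i}}2,\quad v=\frac{\theta}{\sqrt n}.
\]
The \emph{overlap} of a vector $y$ indexed by pairs is $\alpha(y)=\ip yv^2/\|y\|^2$. We call $y$ \emph{flat} if its non-zero entries have equal absolute values. For an edge of type $(m,z)$ and a set $A$ of $j$ pairs,
\begin{equation}\label{eq_H}
\E X^A=H_j(z)v^A,\qquad H_j(z)=\Big(\frac n{2\sqrt m}\Big)^j\sum_{r=0}^j(-1)^r\binom jr\frac{(m_+)_{j-r}(m_-)_r}{(n/2)_{j-r}(n/2)_r},
\end{equation}
where $m_\pm=(m\pm z\sqrt m)/2$. Indeed, the expectation vanishes by symmetry if some $\theta_i=0$, and otherwise one expands the product.

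A \emph{cut} at level $b\ge1$ divides the intensity of each type into a \emph{light} part, on which $z^2\le b$, and a \emph{heavy} part, on which $z^2\ge b$. Given a cut, an order $j$, a batch and a homogeneous multilinear polynomial $P$ of degree $j$, define
\[
\Delta_{m,j}=\int_{\rm light}H_j\,dP_m,\quad S_j=\sum_mN_m\Delta_{m,j}^2,\quad T(P)=\frac{\ell^3}{S_j}\sum_{e\in\text{batch}}\Delta_{|e|,j}P(X(e)).
\]
The \emph{best order} at scale $q$ is the $j\le J$ maximizing $(30q)^jS_j$. We also put
\[
M(q)=\sum_{\rm heavy}p_e\min\{1,\ep qz(e)^2\}.
\]
Each step below takes a vector $y$ on one of $I_1,I_2$, normalized to unit length, and returns a vector $y'$ on the other, which we call $I'$. Successive steps use fresh batches.

\emph{Initialization.} If the expected number of edges with $z^2>\ell^4$ is at most $\ell$, declare them heavy and put $b=\ell^4$. Otherwise take a cut whose heavy part has expected size exactly $\ell$. Start from all coordinate vectors on $I_1$, and from the restrictions to $I_1$ of all $X(e)$ with $e$ in the pool. If $b<\sqrt n$, let $j$ be the best order at scale $1/(\Lambda\sqrt n)$. For $j=1$, add the vector $y'_i=T(x_i)$, $i\in I_2$. For $j\ge2$, apply $J$ times the step
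\begin{equation}\label{eq_power}
y'_i=T'\big(x_i\psi(x)\big),\qquad \psi(x)=\sum_{A\subset I_3,\,|A|=j-1}T\big(\ip yx\,x^A\big)\,x^A,
\end{equation}
where $T,T'$ use different batches. Keep all the starting vectors and iterates. Expanded, \eqref{eq_power} is a sum over pairs of edges $e,e'$ with weight $\s_{j-1}$ of the restriction of $X(e)\circ X(e')$ to $I_3$. Hence it takes polynomial time for every $j$.

\emph{Amplification.} Round the entries of $y$ independently and without bias to adjacent values in $\{0\}\cup\{\pm2^{-r}:0\le r\le\log_2n\}$. Split the result into flat vectors according to absolute value. For each of these, normalized and again called $y$, and each power of two $\hat\alpha\in[1/n,1]$, put
\[
b=\ell^4/\hat\alpha,\qquad q=\hat\alpha/\Lambda,
\]
declare the edges with $z^2>b$ heavy, and produce one output as follows.
\begin{enumerate}
\item If $M(q)\ge\Lambda^2$, choose $\zeta=2^r\sqrt b$, $r\ge0$, so that the band $\zeta<|z|\le2\zeta$ contributes most to $M(q)$. Select the edges of the batch with $|e|>b$ and $\zeta/2\le|\ip y{X(e)}|/\sqrt{\hat\alpha}\le3\zeta$. Let $y'$ be the sum of $\mathrm{sign}\ip y{X(e)}\,X(e)$ over these edges, restricted to $I'$.
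\item Otherwise, delete from the batch the edges with $|e|>b$ and $|\ip y{X(e)}|>2\ell^2$. With $j$ the best order at scale $q$, put $y'_i=T\big(x_i\,\s_{j-1}(y\circ x)\big)$ for $i\in I'$.
\end{enumerate}

\begin{algorithm}[h]
\caption{Multi-scale Hypergraph Bisection}\label{alg}
\begin{algorithmic}
\STATE 1: In each run, initialize and perform $\lceil3\ell/\ln\Lambda\rceil$ rounds of amplification, feeding all outputs of a round to the next.
\STATE 2: For each flat vector $y$ encountered, add to the list of the run the vector $\hat y\in\{0,\pm1\}^n$ with $\hat y_{a_i}=-\hat y_{b_i}=\mathrm{sign}(y_i)$ and zeros elsewhere.
\STATE 3: Pair up the runs. In each pair, choose $\hat y,\hat y'$ from the two lists to maximize $|\ip{\hat y}{\hat y'}|$, breaking ties at random. Keep $\hat y$ if the maximum is at least $n/(2\ell^4)$.
\STATE 4: Orient the kept vectors to have non-negative inner product with the first one. Output the signs of their sum.
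\end{algorithmic}
\end{algorithm}

\section{The Algorithmic Barrier}\label{sec_main}
\subsection{The main result}
There is an absolute constant $a$ for which the following two theorems hold.

\begin{theorem}\label{thm_easy}
Let $L=\ell^a$. If
\[
R(q)\ge L\qquad\text{for all }q\in\big[L^{-1}n^{-1/2},1\big],
\]
then, with probability $1-o(1)$, Algorithm~\ref{alg} returns $\pm\sigma$ after $n^{O(\kappa)}$ arithmetic operations.
\end{theorem}

A converse can be evidence of hardness only in the presence of noise, since exact parity constraints are solved by Gaussian elimination. Fix $\eta>0$ and put $\bar p_m=N_m/\binom nm$. We call the model \emph{noisy at scale $q$} if, for every $m$ and every $m$-set $e$,
\begin{equation}\label{eq_noise}
p_e=p^0_e+\sum_u\pi_m(u)\prod_{i\in e}(1+u\sigma_i),\qquad \eta\bar p_m\le p_e^0\le4^{1/q}n^\kappa\bar p_m .
\end{equation}
Here $p^0_e$ depends only on the type, and the sum is over finitely many $u\in[-1,1]$ with $\pi_m(u)\ge0$. The second term is thus an arbitrary completely positive tensor.

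Every type contains at least a fraction $\binom{n/2}m/\binom nm\ge4^{-m}$ of the $m$-sets. So for $m\le1/q+O(\ell)$, and a suitable $\kappa$, the condition asks only that $p_e\ge\eta\bar p_m$. For larger $m$, it covers all tensors whose entries are within a constant ratio of each other. It also covers the completely positive tensors, once a constant fraction of uniformly random edges is added.

\begin{theorem}\label{thm_hard}
Let $\sigma$ be a uniformly random bisection, and let $L\ge\ell^a$. Suppose that
\[
R(q)\le1/L\qquad\text{for some }q\in\big[Ln^{-1/2},1\big]
\]
at which the model is noisy. Then every polynomial $f$ in the variables $(h_e)$ of degree at most $D=nq^2/L$ satisfies
\[
\big(\E[f\sigma_1\sigma_2]\big)^2\le2L^{-1/4}\,\E f^2 .
\]
\end{theorem}
Such polynomials include all sums of arbitrary functions of at most $D$ edges, however large these edges are.

\subsection{Proof of Theorem~\ref{thm_easy}}
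Put $\Lambda=L^{1/5}$. The gain is linear in the density, so each run has $R\ge\Lambda^4$ on the stated range. With probability $1-o(1)$, every group of a run contains at least $n/30$ pairs with $\theta_i\ne0$, and we assume this. The first lemma shows that a large gain comes either from heavy edges or from one moment of the light edges.

\begin{lemma}\label{lem_upper}
For every cut at a level $b$ with $qb\le1/\ell$,
\[
R(q)\le2M(q)+16\ep\sum_{j=1}^J(30q)^jS_j+1 .
\]
\end{lemma}
Either source can be turned into overlap. Put $\alpha_0=n^{-1/2}\ell^{-4}$.

\begin{lemma}\label{lem_init}
With probability $1-o(1)$, the initialization produces a vector with overlap at least $\alpha_0$.
\end{lemma}

\begin{lemma}\label{lem_amp}
Let $\alpha(y)\ge\alpha_0$. With probability $1-O(\ell^{-2})$, a round of amplification applied to $y$ encounters a flat vector with overlap at least $c\alpha(y)/\ell$, and has an output with overlap at least $\min\{c,\Lambda^{1/3}\alpha(y)\}$.
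\end{lemma}

Apply Lemma~\ref{lem_amp} in each round to the best output of the preceding one, which is independent of the current batch. With probability $1-o(1)$, the run encounters a flat vector with overlap at least $c/\ell$. For flat $y$ we have $|\ip{\hat y}\sigma|\ge n\alpha(y)$. A round multiplies the number of vectors by $O(\ell^2)$, so all rounds together multiply it by at most $n$. The lists and the running time are therefore $n^{O(\kappa)}$, and the next lemma completes the proof.

\begin{lemma}\label{lem_vote}
Suppose that the lists have polynomial size, and that each contains, with probability $1-o(1)$, a vector with $|\ip{\hat y}\sigma|\ge n/\ell^2$. Then steps 3 and 4 return $\pm\sigma$ with probability $1-o(1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm_hard}}
We begin with lower bounds on the gain, valid in every model.

\begin{lemma}\label{lem_lower}
For $0<q\le1$,
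\[
R(q)\ge\frac\ep4\sum_mN_m\|f_m-g_m\|_1^2,\qquad R(q)\ge c\!\!\sum_{e:\,qz(e)^2\ge\ell^2}\!\!p_e\min\{1,\ep qz(e)^2\}-n^{-\omega(1)} .
\]
\end{lemma}

For the rest of this proof, we generate $\sigma$ from a uniformly random perfect matching $(a_i,b_i)_{i\le n/2}$ and independent uniform signs $\theta_i$, by setting $\sigma_{a_i}=-\sigma_{b_i}=\theta_i$. The \emph{pattern} of an edge records how many nodes it contains from each pair.

Consider the component $(m,u)$ of the sum in~\eqref{eq_noise}, and let $K_{m,u}$ be its expected number of edges. Its pattern has the law of the pattern of a uniform $m$-set, reweighted by $1-u^2$ for each full pair. This law does not depend on $\theta$. Given the pattern, the signs $\xi_i$ of the singly occupied pairs are independent, with means $u\theta_i$.

Put $b=\ell^4/q$, and call the component \emph{strong} if $mu^2>b$. Let $P'_m$ be the part of $P_m$ that remains when the strong components are removed. For $1\le j\le m\le n/2$, define
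\[
\Delta'_{m,j}=\int H_j\,dP'_m,\quad\omega_{m,j}=\frac{(m)_j(n-m)_j}{(n)_{2j}},\quad r_j=\frac1\eta\sum_{m\ge j}N_m\frac{m^j\Delta_{m,j}'^2}{n^{2j}\omega_{m,j}},\quad W_j=\binom njr_j .
\]

\begin{lemma}\label{lem_rates}
We have $\sum_{\rm strong}K_{m,u}\min\{1,\ep qmu^2\}\le C/L$. Moreover,
\[
W_j\lesssim\frac{nq^{2-j}}L\ \ (j\le J),\qquad W_j\le\frac N\eta\,\frac{(C(b+j))^j}{j!}\ \ (\text{all }j),\qquad\sum_jW_j\le\exp(Cb).
\]
\end{lemma}

We now replace the hypergraph by two kinds of queries, chosen independently of $\theta$.
\begin{itemize}
\item \emph{Parity queries.} Each set $A$ of $j$ nodes is asked $\mathrm{Poisson}(r_j)$ times. The answer is $\sigma^A$.
\item \emph{Label queries.} Each strong component makes $\mathrm{Poisson}(K_{m,u})$ queries. A query draws a pattern from that component and marks each singly occupied pair independently with probability $u^2$. The answer is $\theta$ on the marked pairs.
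\end{itemize}

\begin{lemma}\label{lem_compare}
Fix the matching. For every polynomial $f$ of degree at most $D$ in $(h_e)$, there is a polynomial $f'$ of degree at most $D$ in the counts of the query--answer pairs such that, for every $\theta$,
\[
\E[f'\mid\theta]=\E[f\mid\theta],\qquad\E[f'^2\mid\theta]\le\E[f^2\mid\theta].
\]
\end{lemma}

Let $i,i'$ be the pairs containing nodes $1$ and $2$, and let $Q$ consist of $i'$ and all marked pairs. Put $q_0=qL^{-1/4}$. By Lemma~\ref{lem_rates}, the strong components with $\ep qmu^2\ge1$ make no query, except with probability $C/L$. The others mark at most $C/(\ep qL)\le Cnq/L$ pairs on average. By symmetry and Markov's inequality, with probability $1-O(L^{-3/4})$,
\begin{equation}\label{eq_Q}
i\notin Q,\qquad|Q|\le q_0n/2 .
\end{equation}
For a set $A$ of nodes, let $\bar A$ be the set of pairs outside $Q$ that it meets an odd number of times. A \emph{certificate} is a family of at most $D$ parity queries whose sets $\bar A$ have symmetric difference $\{i\}$.

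\begin{lemma}\label{lem_cert}
Given the matching and a set $Q$ satisfying~\eqref{eq_Q}, a certificate exists with probability at most $q_0+n^{-\omega(1)}$.
\end{lemma}

Given the matching and the queries, $f'$ is a sum of products of at most $D$ queried parities, each multiplied by a function of $\theta_Q$. If~\eqref{eq_Q} holds and there is no certificate, every such term is orthogonal to $\sigma_1\sigma_2=\pm\theta_i\theta_{i'}$. The complementary event has probability at most $2L^{-1/4}$. Lemma~\ref{lem_compare} and the Cauchy--Schwarz inequality give
\[
(\E[f\sigma_1\sigma_2])^2=(\E[f'\sigma_1\sigma_2])^2\le2L^{-1/4}\E f'^2\le2L^{-1/4}\E f^2,
\]
which proves Theorem~\ref{thm_hard}.

\section{The Barrier in Special Cases}\label{sec_cases}
We consider the main example of \citet{GD}. An \emph{assortative layer} $(m,K,U)$, with $K\le U$, has on average $U$ uniformly random $m$-sets and $K$ planted edges. A planted edge is a uniformly random $m$-subset of a uniformly random class. Any union of such layers is noisy at every scale, with $\eta=1/2$ and $u=\pm1$. The Kesten--Stigum ratio of a layer is of order $K^2m^2/(nU)$.

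\begin{lemma}\label{lem_layer}
The gain of an assortative layer satisfies
\[
c\,\ep\frac{K^2}U\min\{1,qm\}^2\le R(q)\le K\min\{1,\ep qm\}.
\]
The lower bound is tight up to a constant factor if $qm\le1$. The upper bound is tight up to a constant factor and a negligible error if $qm\ge\ell^2$.
\end{lemma}

\subsection{Balanced bisection in uniform hypergraphs}
\begin{corollary}\label{cor_uniform}
Let $m=\lceil n^\gamma\rceil$, $K=n^\beta$ and $U=n^\tau$, with fixed $0<\beta\le\tau$ and $\gamma\in(0,1)\setminus\{1/2\}$. Put
\[
\beta_*=\begin{cases}\max\{1,(1+\tau)/2\}-\gamma,&\gamma<1/2,\\1-\gamma,&\gamma>1/2.\end{cases}
\]
If $\beta>\beta_*$, exact recovery is possible in polynomial time. If $\beta<\beta_*$, polynomials of degree $n^{\Omega(1)}$ have correlation $n^{-\Omega(1)}$ with $\sigma_1\sigma_2$.
\end{corollary}
Above size $\sqrt n$, the threshold does not depend on the number of random edges. Efficient recovery is then possible with a Kesten--Stigum ratio smaller than any prescribed power of $n$.

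\subsection{Balanced bisection in non-uniform hypergraphs}
Gains of different sizes add at each scale, and the minimum over scales is taken afterwards. We omit integer roundings in the following example.

\begin{corollary}\label{cor_relay}
Consider the union of the layers $(n^{0.3},n^{0.6},n^{0.6})$ and $(n^\gamma,n,n^2)$. If $\gamma=0.15$, exact recovery is possible in polynomial time. If $\gamma=0.05$, polynomials of degree $n^{0.86}$ have vanishing correlation with $\sigma_1\sigma_2$.
\end{corollary}
In both cases the Kesten--Stigum ratio is of order $n^{0.2}$, and a node lies in polynomially many planted edges. By Corollary~\ref{cor_uniform}, each layer alone is hard. The first layer has large gain up to $q\approx n^{-0.1}$, and the second from $q\approx n^{-\gamma}$ onwards. Recovery is efficient when the two ranges meet.

\section{Conclusion}\label{sec_conc}
When edges of all sizes are allowed, the Kesten--Stigum ratio has to be replaced by a function of the scale, and the barrier is set by the minimum of this function above $n^{-1/2}$.

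\subsection*{Note on the optimality of the result}
The two theorems leave a polylogarithmic gap, both in the gain and in the range of scales. They do not give the sharp constants known for bounded edge sizes. Theorem~\ref{thm_hard} concerns polynomials, and such bounds do not imply hardness for all algorithms \citep{BHJK}. For fixed arity, its degree has the same scaling as the logarithm of the running time obtained by \citet{BHLM} for planted constraint satisfaction. This suggests the following problem.
\vskip0.5ex
\noindent{\it Question:} If the gain is large at all scales above $q$, can the partition always be found in time $\exp(nq^2\ell^{O(1)})$?

\subsection*{Extensions of the results}
We do not know whether~\eqref{eq_noise} can be relaxed to $p_e\ge\eta\bar p_m$ for every size. The cases of unknown parameters and of more than two classes also remain open.

\appendix
\section{Moments of a Random Edge}
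\subsection{Symmetric polynomials}
If a real vector $x$ has sum $t$, then
\begin{equation}\label{eq_sym}
|\s_j(x)|\le\Big(\frac{C(|t|+\sqrt j\|x\|)}j\Big)^j,\qquad|j!\,\s_j(x)-t^j|\le\sum_{r=2}^j(j\|x\|)^r|t|^{j-r}.
\end{equation}
For the first bound, apply Cauchy's estimate to $|\prod_i(1+wx_i)|\le\exp(|wt|+|w|^2\|x\|^2/2)$ on the circle $|w|=j/(|t|+\sqrt j\|x\|)$. For the second, write $j!\s_j$ as a signed sum, over permutations, of products of power sums. At most $j^r$ permutations move exactly $r$ points.

The first bound and Gaussian moment estimates give, for $1\le b\le n$ and $r\le j\le J$,
\begin{equation}\label{eq_gauss}
\E\,\s_r\big(y\circ(\sqrt b\,v+G)\big)^2\lesssim\big(b\ip yv^2+\|y\|^2\big)^r .
\end{equation}

\subsection{The functions $H_j$}
Take a perfect matching with all $\theta_i=1$. Then $\binom{n/2}j\E\xi^A=\E\s_j(\xi)$ for $|A|=j$, while $\sum_i\xi_i=z\sqrt m$ and $\|\xi\|^2\le m$. By~\eqref{eq_sym}, at every attainable $z$,
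\begin{equation}\label{eq_Hbound}
|\E\xi^A|\le\big(C\sqrt m(|z|+\sqrt j)/n\big)^j,\qquad|H_j(z)|\le\big(C(|z|+\sqrt j)\big)^j .
\end{equation}
By~\eqref{eq_H}, $H_j$ is a polynomial of degree at most $j$. If $j\le\min\{m,J\}$, there are $j+1$ attainable points in $[-3j,3j]$ at mutual distance at least $1/(2j)$. Lagrange interpolation then shows that the coefficients of $H_j$ are $\lesssim1$. By symmetry, $\int H_j\,d\nu_m=0$ for $j\ge1$.

\subsection{Comparison with a Gaussian vector}
Let $P$ be homogeneous and multilinear of degree $j\le J$. We claim that, for an edge of a given type with $z^2\le b$, where $1\le b\le n$,
\begin{equation}\label{eq_second}
\E P(X)^2\lesssim\E P(\sqrt b\,v+G)^2 .
\end{equation}
For disjoint sets $U,A$ of pairs, symmetry gives $\E[(X^U)^2X^A]=\chi(U,|A|)v^A$ for some function $\chi$. Any $r$ given nodes all lie in the edge with probability at most $(2m/n)^r$, so $\E(X^U)^2\le1$.

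Let $|U|\le j$ and $|A|\le2j$. Expose the membership of the nodes in $U$, and of at most $2j$ other nodes outside $A$, so that equally many nodes of each class are exposed. The rest of the edge is uniform given its type. It has at most $m$ nodes, and the sum of their labels is at most $|z|\sqrt m+\min\{m,4j\}$ in absolute value. The first bound in~\eqref{eq_Hbound}, on the unexposed nodes, gives $|\chi(U,r)|\le(Cjb)^{r/2}$.

Write $P=\sum c_Ax^A$, and group pairs of monomials by their intersection $U$. Inclusion--exclusion gives
\[
\sum_{A\cap A'=\emptyset}c_{U\cup A}c_{U\cup A'}v^Av^{A'}=\sum_W(-1)^{|W|}(v^W)^2\big(\partial_{U\cup W}P(v)\big)^2,
\]
where $A,A',W$ are disjoint from $U$. Since $bv_i^2\le1$,
\[
\E P(X)^2\lesssim\sum_{U,W}b^{j-|U|}(v^W)^2\big(\partial_{U\cup W}P(v)\big)^2\le2^j\sum_Ab^{j-|A|}\big(\partial_AP(v)\big)^2 .
\]
The last sum equals $\E P(\sqrt b\,v+G)^2$, which proves~\eqref{eq_second}. Consequently, if only the light edges of a batch are counted, the Poisson sum $T$ satisfies
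\begin{equation}\label{eq_T}
\E T(P)=P(v),\qquad\var\,T(P)\lesssim S_j^{-1}\,\E P(\sqrt b\,v+G)^2 .
\end{equation}

\subsection{Tails}
Let $y$ be a flat unit vector with $k$ non-zero entries, and consider an edge of type $(m,z)$ with $mk\ge\ell^2n$. Except with probability $\exp(-c\ell^2)$,
\begin{equation}\label{eq_tail}
|\ip yX-z\ip yv|\le\ell,\qquad\|y\circ X\|^2\le2 .
\end{equation}
Indeed, $\ip yX$ is a sum of weights of size at most $\sqrt{n/(4mk)}\le1/\ell$, sampled without replacement from the two classes. With replacement, its variance would be at most one. Also, $\|y\circ X\|^2$ is at most $n/(4mk)$ times a count of mean at most $4mk/n$. Bernstein's inequality applies to both sums by the comparison theorem of \citet{Hoe}.

\subsection{Harmonic decomposition}
Let $\mathcal H_j$ be the span of the polynomials $\prod_{i\le j}(x_{a_i}-x_{b_i})$ over all systems of $j$ disjoint pairs, with the inner product of coefficient vectors. We use the following standard facts \citep{FM}, valid for $j\le m\le n/2$. Every function $F$ on $m$-sets is uniquely $\sum_{j=0}^mF_j$, with $F_j\in\mathcal H_j$ evaluated at the indicator vector. A polynomial of degree $j$ has no components above $j$. Finally, $\dim\mathcal H_j=\binom nj-\binom n{j-1}$, and the expectation $\E_0$ over uniform $m$-sets satisfies
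\begin{equation}\label{eq_parseval}
\E_0[FF']=\sum_j\omega_{m,j}\ip{F_j}{F'_j}.
\end{equation}

Let $\phi$ be a function of the type, and put $\Delta_j=\E_0[\phi H_j]$. By~\eqref{eq_H} and linearity,
\begin{equation}\label{eq_eval}
\E_0[\phi F]=(\sqrt m/n)^j\Delta_jF(\sigma)\qquad(F\in\mathcal H_j).
\end{equation}
Hence $\E_0\phi_j^2=(m/n^2)^j\Delta_j^2k_j/\omega_{m,j}$, where $k_j\le\binom nj$ is the squared norm of the functional $F\mapsto F(\sigma)$ on $\mathcal H_j$. This norm is the same for all bisections. Averaging over them with~\eqref{eq_parseval} gives $k_j=4^j\omega_{n/2,j}\dim\mathcal H_j\ge\binom nj/n$. Since $\omega_{m,j}\ge(m/15n)^j$, we obtain
\begin{equation}\label{eq_harm}
\E_0\phi_j^2\le\binom nj\frac{m^j\Delta_j^2}{n^{2j}\omega_{m,j}}\le\min\Big\{n\,\E_0\phi_j^2,\ \frac{15^j\Delta_j^2}{j!}\Big\}.
\end{equation}

\section{Proofs for Lemmas in Section~\ref{sec_main}}
Put $\Dv(f,g)=\int[(1-\ep)f+\ep g-f^{1-\ep}g^\ep]$, so that $R(q)=\sum_mN_m\Dv(f_m,g_m)$. This functional is jointly convex and homogeneous, and hence subadditive.

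\subsection{Proof of Lemma~\ref{lem_upper}}
Fix $m$. Convexity and the formula for two Gaussians give
\begin{equation}\label{eq_atom}
\Dv\big(\mathcal N(\sqrt q\,z,1),g_m\big)\le\min\{1,\ep q(z^2+1)/2\}.
\end{equation}
By subadditivity, the heavy edges contribute at most their share of $M(q)$. If the light part of $P_m$ has mass $t<1/2$, then~\eqref{eq_atom} bounds its contribution by the same quantity.

Suppose that $t\ge1/2$. Let $\phi$ be the density of the light part with respect to $\nu_m$, let $f$ be the corresponding part of $f_m$, and put $\delta_r=\E_0[(\phi-t)z^r]$. We have
\[
(1-\ep)x+\ep-x^{1-\ep}\le\ep(x\ln x-x+1)\le\ep(x-1)^2 .
\]
By Jensen's inequality, $g_m$ is at least $\exp(-1/2)$ times the standard Gaussian density. Expanding in Hermite polynomials, we get
\begin{equation}\label{eq_chi}
\Dv(f,tg_m)\le\ep\int\frac{(f-tg_m)^2}{tg_m}\le4\ep\sum_{r\ge1}\frac{q^r\delta_r^2}{r!}.
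\end{equation}
The function $z^r$ has degree $r$, and $\E_0z^{2r}\le2^{r+1}r!$. So~\eqref{eq_harm} gives
\[
\delta_r^2\le2^{r+1}r!\sum_{j=1}^r15^j\Delta_{m,j}^2/j! .
\]
Thus~\eqref{eq_chi} is at most $16\ep\sum_{j\ge1}(30q)^j\Delta_{m,j}^2/j!$. By~\eqref{eq_Hbound}, the terms with $j>J$ contribute at most $N\sum_{j>J}(Cqb)^j\le1$ to $R(q)$.

\subsection{Proof of Lemma~\ref{lem_init}}
We use the following consequence of the inequalities of Chebyshev and Markov, here and in the next proof. Let $y'$ be a random vector on $I'$, and suppose that for some $\mu\ne0$,
\begin{equation}\label{eq_cheb}
\E y'=\mu v_{I'},\qquad\var\ip{y'}v\le\mu^2/\ell^2,\qquad\E\|y'-\E y'\|^2\le\mu^2/\alpha' .
\end{equation}
Then $\alpha(y')\ge c\min\{1,\alpha'/\ell^2\}$ with probability $1-O(\ell^{-2})$.

With probability $1-o(1)$, some starting vector has overlap at least $b/(n\ell^4)$. If $b=\ell^4$, a coordinate vector suffices. Otherwise, the pool contains a heavy edge with probability $1-o(1)$. Its restriction to $I_1$ has overlap at least $cb/n$, by~\eqref{eq_tail} for the flat vector $v_{I_1}/\|v_{I_1}\|$ and the bound $\|X\|^2\le n/4$. This proves the lemma if $b\ge\sqrt n$.

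Let $b<\sqrt n$. As $M(q)\le\ell$, Lemma~\ref{lem_upper} gives $S_j^{-1}\lesssim\Lambda^{-j}n^{-j/2}$. The batches contain no heavy edge, except with probability $O(1/\ell)$, so we may count only light edges and use~\eqref{eq_T}. For $j=1$, conditions~\eqref{eq_cheb} hold with $\mu=1$ and $\alpha'=n^{-1/2}$, and we are done.

Let $j\ge2$, and let the unit vector $y$ have overlap $\alpha\in[b/(n\ell^4),\alpha_0]$. Note that $b\alpha\le1$. The output of~\eqref{eq_power} has mean $\mu v_{I'}$, where
\[
\mu=\ip yv\,\s_{j-1}(v_{I_3}\circ v_{I_3}),\qquad\mu^2\gtrsim\alpha .
\]
For a fixed vector $Y$ on $I_3$, we have $\psi(Y)=T(\ip yx\s_{j-1}(Y\circ x))$. By~\eqref{eq_T} and~\eqref{eq_gauss},
\[
\E\psi(Y)=\ip yv\s_{j-1}(Y\circ v),\qquad\var\,\psi(Y)\lesssim S_j^{-1}\big(b\ip Yv^2+\|Y\|^2\big)^{j-1}.
\]
Take for $Y$ the restrictions of $v$ and of $\sqrt b\,v+G$. Since $b^2\le n$,
\[
\var\,\psi(v)\lesssim b^{j-1}/S_j,\qquad\E\psi(\sqrt b\,v+G)^2\lesssim\alpha b^{j-1}+n^{j-1}/S_j .
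\]
Now condition on $\psi$ and apply~\eqref{eq_T} to $T'$. For a unit vector $w$ on $I'$,
\[
\var\ip w{y'}\lesssim\frac{1+b\ip wv^2}{S_j}\Big(\alpha b^{j-1}+\frac{n^{j-1}}{S_j}\Big)+\frac{\ip wv^2b^{j-1}}{S_j}\lesssim\frac{1+b\ip wv^2}{\Lambda^jn},
\]
where we used $b^{j-1}/S_j\lesssim\Lambda^{-j}b/n$. The variance along $v$ is thus $\lesssim\Lambda^{-j}\alpha$, and the total variance is $\lesssim\Lambda^{-j}$. Since $\Lambda$ is a large power of $\ell$, \eqref{eq_cheb} holds with $\alpha'=\Lambda^{1/2}\alpha$. Each step multiplies the overlap by at least $\Lambda^{1/3}$ until it reaches $\alpha_0$. This takes at most $J$ steps, and fails with probability $O(1/\ell)$.

\subsection{Proof of Lemma~\ref{lem_amp}}
The rounded vector has norm $O(1)$. Its inner product with $v$ has mean $\ip yv$ and variance $O(1/n)$. It is an orthogonal sum of $O(\ell)$ flat vectors. By the inequalities of Chebyshev and Cauchy--Schwarz, one of them has overlap $\alpha\ge c\alpha(y)/\ell$, except with probability $O(1/(n\alpha_0))$.

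Call this flat unit vector $y$, and consider the guess with $\hat\alpha\le\alpha<2\hat\alpha$. We may assume $\ip yv>0$, since negating $y$ changes the output at most by a sign. It suffices to prove~\eqref{eq_cheb} with $\alpha'=\Lambda^{1/2}\alpha$. The support of $y$ has at least $n\alpha$ entries. So~\eqref{eq_tail} holds for all edges with $|e|>b$, apart from a negligible expected number. All heavy edges have $|e|>b$.

\emph{Case 1.} The expected number $K$ of edges in the chosen band satisfies
\[
K\min\{1,\ep q\zeta^2\}\ge\Lambda^2/(4\ell).
\]
We have $\zeta\sqrt{\hat\alpha}\ge\ell^2$. Hence, when~\eqref{eq_tail} holds, every edge of the batch in this band is selected, and every selected edge has $\zeta/3\le|z|\le4\zeta$ and $\mathrm{sign}\ip yX=\mathrm{sign}(z)$. The expected number of selected edges is $K'\ge K/(2\ell^3)$.

Applying~\eqref{eq_tail} also to $v_{I'}/\|v_{I'}\|$, we see that each summand has inner product with $v$ between $c\zeta$ and $C\zeta$. The exceptional edges do not affect these estimates, as $\|X\|^2\le n$. Selection does not involve the nodes of $I'$, so $\E y'=\mu v_{I'}$ by symmetry. Therefore
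\[
\mu\ge cK'\zeta,\qquad\var\ip{y'}v\le CK'\zeta^2,\qquad\E\|y'-\E y'\|^2\le K'n .
\]
Now $K'\ge\ell^3$. Since $1/\ep\ge nq^2$, we also have $K'\zeta^2/n\ge c\Lambda^2q/\ell^4\ge c\Lambda\alpha/\ell^4$. This gives~\eqref{eq_cheb}.

\emph{Case 2.} Lemma~\ref{lem_upper} gives $S_j\gtrsim\Lambda^4\ep^{-1}q^{-j}$. Each heavy edge has weight at least $\ep/\Lambda$ in $M(q)$, so their expected number $K$ is at most $\Lambda^3/\ep$. It follows that
\begin{equation}\label{eq_case2}
\frac{Kb^j}{S_j}\lesssim\Lambda^{-j},\qquad\frac b{S_j}\lesssim\Lambda^{-j}\alpha^{j-1},\qquad\frac n{S_j}\lesssim\Lambda^{-j}\alpha^{j-2}.
\end{equation}
Except with negligible probability, no light edge is deleted, and $y'$ is the sum of two independent parts. One comes from all light edges. The other comes from the surviving heavy edges that satisfy~\eqref{eq_tail}. We verify~\eqref{eq_cheb} for this sum.

By~\eqref{eq_T} and~\eqref{eq_gauss}, the light part has mean $\mu_0v_{I'}$ with $\mu_0=\s_{j-1}(y\circ v)$, and variance $\lesssim(1+b\ip wv^2)/S_j$ in each unit direction $w$. As $\|y\circ v\|\le n^{-1/2}$, the second bound in~\eqref{eq_sym} gives $\mu_0\gtrsim\alpha^{(j-1)/2}$.

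An edge in the heavy part has $z^2\le9b$, and $|\s_{j-1}(y\circ X)|\lesssim1$ by~\eqref{eq_sym}. By~\eqref{eq_Hbound}, it contributes $X_{I'}$ times a coefficient of size $\lesssim b^{j/2}/S_j$. By~\eqref{eq_second}, $\E\ip wX^2\lesssim1+b\ip wv^2$ for its type. Hence, by~\eqref{eq_case2}, the heavy part obeys the same variance bound as the light part. Its mean is a multiple of $v_{I'}$, by symmetry, with coefficient
\[
\lesssim Kb^{(j+1)/2}/S_j\lesssim\Lambda^{-j}\mu_0 .
\]
So $\mu\ge\mu_0/2$, and the last two bounds in~\eqref{eq_case2} give~\eqref{eq_cheb}.

\subsection{Proof of Lemma~\ref{lem_vote}}
Let $\hat y,\hat y'\in\{0,\pm1\}^n$ have sum zero, and let $\pi$ be a uniformly random permutation preserving $\sigma$. Then $\ip{\hat y}{\pi\hat y'}$ has mean $\ip{\hat y}\sigma\ip{\hat y'}\sigma/n$. By Azuma's inequality, it deviates from the mean by $n^{2/3}$ with probability at most $2\exp(-cn^{1/3})$. The lists are independent, and their laws are invariant under such permutations. By a union bound, this approximation holds for all pairs of vectors from different lists with probability $1-o(1)$.

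Consequently, a pair of runs keeps a vector with probability $1-o(1)$. On the event above, every kept vector has $|\ip{\hat y}\sigma|\ge n/(3\ell^4)$, and step 4 orients all of them towards $\sigma$, or all towards $-\sigma$. Put $\hat y=0$ for a pair of runs that keeps nothing. For each node $i$, the variables $\sigma_i\hat y_i\,\mathrm{sign}\ip{\hat y}\sigma$ of the different pairs are independent. By invariance, their mean is $\E|\ip{\hat y}\sigma|/n\ge1/(4\ell^4)$. By Hoeffding's inequality, their sum is positive except with probability $\exp(-c\ell^2)$. A union bound over $i$ completes the proof.

\subsection{Proof of Lemma~\ref{lem_lower}}
Since $\ep\le1/2$, the weighted mean inequality gives $f^{1-\ep}g^\ep\le(1-2\ep)f+2\ep\sqrt{fg}$. Thus $\Dv(f,g)\ge\ep\int(\sqrt f-\sqrt g)^2$, which yields the first claim.

For any function $k\ge0$, the same inequality gives
\[
f^{1-\ep}g^\ep\le(1-\ep)f\exp(-\ep k)+\ep g\exp((1-\ep)k).
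\]
Therefore
\[
\Dv(f_m,g_m)\ge\frac12\int f_m\big(1-\exp(-\ep k)\big)-\int g_m\big(\exp(k)-1\big).
\]
Take $k(y)=(y^2/8)\1\{|y|\ge\ell\}$. The last integral is negligible, because $g_m$ has variance proxy at most two. The second claim follows since $|\sqrt q\,z+G|\ge\sqrt q\,|z|$ with probability at least $1/2$.

\subsection{Proof of Lemma~\ref{lem_rates}}
A uniform $m$-set has on average at least $m/2$ singly occupied pairs, and the reweighting in a component can only increase this mean. So there are at least $m/4$ such pairs with probability at least $1/3$. By Chebyshev's inequality, an edge of a strong component then has
\[
z^2\ge mu^2/64\ge\ell^2/q
\]
with probability at least $1/6$ overall. The first claim now follows from Lemma~\ref{lem_lower}. We also see that $P_m-P'_m$ has mass at most $6t_m$, where $t_m=P_m(qz^2\ge\ell^2)$.

The part $p^0$ has density at most $\exp(b/2)$ with respect to $\nu_m$. Applying Hoeffding's inequality, given the pattern, to the components with $mu^2\le b$, we obtain
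\begin{equation}\label{eq_weak}
P'_m\big(|z|\ge\sqrt b+x\big)\le4\exp(-x^2/2)\qquad(x\ge0).
\end{equation}
With~\eqref{eq_Hbound}, this gives $\Delta_{m,j}'^2\le(C(b+j))^j$. The second bound on $W_j$ follows from~\eqref{eq_harm}.

The normalized density of a component with $mu^2\le b$ has $L^2(\nu_m)$ norm at most $\exp(Cb)$. For $|u|\le1/2$, this holds because the density is proportional to $\exp(z\sqrt m\,\mathrm{artanh}\,u)$ and $\nu_m$ is centered and sub-Gaussian. For $|u|>1/2$, the density is at most $4^m\le4^{4b}$. Hence $dP'_m/d\nu_m$ has norm at most $\exp(Cb)$. Summing~\eqref{eq_harm} over $j$ gives the third bound.

For the first bound, put $d_m=\|f_m-g_m\|_1+t_m+\exp(-\ell^2/10)$. By Lemma~\ref{lem_lower},
\[
\sum_mN_md_m^2\le C/(\ep L)\le Cnq^2/L .
\]
Let $r\le j\le J$, and let $k_r$ be the monic Hermite polynomial of degree $r$, set to zero outside $[-2\ell,2\ell]$. Then $|k_r|\lesssim1$. For $qz^2<\ell^2$, the Cauchy--Schwarz inequality gives
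\[
|\E k_r(\sqrt q\,z+G)-(\sqrt q\,z)^r|\lesssim\exp(-\ell^2/4).
\]
Integrating $k_r$ against $f_m-g_m$ and using the bound on the coefficients of $H_j$, we find
\[
\Big|\int_{qz^2<\ell^2}H_j\,d(P_m-\nu_m)\Big|\lesssim q^{-j/2}d_m .
\]
Replacing $P_m$ by $P'_m$ changes the integral by $\lesssim q^{-j/2}t_m$. On the set $qz^2\ge\ell^2$, both $P'_m$ and $\nu_m$ have mass at most $d_m$. Its part with $|z|\le2\sqrt b$ contributes $\lesssim q^{-j/2}d_m$, and so does the rest, by~\eqref{eq_weak}. Since $\int H_j\,d\nu_m=0$, we conclude that $|\Delta'_{m,j}|\lesssim q^{-j/2}d_m$. Now apply~\eqref{eq_harm}.

\subsection{Proof of Lemma~\ref{lem_compare}}
The mean $\Phi(p)$ of $f$ is a polynomial of degree at most $D$ in the Poisson intensities. Every such polynomial is the mean of a polynomial of the same degree in the counts, obtained by replacing powers with falling factorials. The expansion in Charlier polynomials gives
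\begin{equation}\label{eq_charlier}
\E f^2=\sum_{t\ge0}\frac1{t!}\big\langle\nabla^t\Phi(p),\ \mathrm{diag}(p)^{\otimes t}\,\nabla^t\Phi(p)\big\rangle .
\end{equation}
Given $\theta$, the counts of the query--answer pairs $o$ are independent Poisson variables, with means $\lambda_o(\theta)$, say. It suffices to find vectors $\Gamma_*$ and $\Gamma_o$, indexed by edges and independent of $\theta$, such that for every function $F$ on edges,
\begin{equation}\label{eq_one}
\ip{\Gamma_*}F+\sum_o\lambda_o\ip{\Gamma_o}F=\sum_ep_eF(e),\qquad\sum_o\lambda_o\ip{\Gamma_o}F^2\le\sum_ep_eF(e)^2 .
\end{equation}
Indeed, let $f'$ be the polynomial with mean $\Phi(\Gamma_*+\sum_o\lambda_o\Gamma_o)$. Its second moment is given by~\eqref{eq_charlier} with $\mathrm{diag}(p)$ replaced by $\sum_o\lambda_o\Gamma_o\Gamma_o^T\preceq\mathrm{diag}(p)$. Tensor powers preserve this order between positive semi-definite matrices.

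Let $F_{m,j}=\sum_A\hat F_m(A)x^A$ be the harmonic components of $F$ on $m$-sets. By~\eqref{eq_eval}, the edges outside the strong components contribute $\sum_Ac_A(F)\sigma^A$ to $\sum_ep_eF(e)$, where, with $j=|A|$,
\[
c_A(F)=\sum_{m\ge j}N_m(\sqrt m/n)^j\Delta'_{m,j}\hat F_m(A).
\]
Here $\Delta'_{m,0}$ is the mass of $P'_m$. Let $\Gamma_*$ represent $c_\emptyset$. For the parity query $A$ with answer $\pm1$, let $\Gamma_o$ represent $\pm c_A/r_j$; if $r_j=0$, then $c_A=0$. This gives the correct mean. By the Cauchy--Schwarz inequality and~\eqref{eq_parseval},
\[
\sum_{A\ne\emptyset}\frac{c_A(F)^2}{r_{|A|}}\le\eta\sum_mN_m\sum_A\omega_{m,|A|}\hat F_m(A)^2=\eta\sum_e\bar p_{|e|}F(e)^2\le\sum_ep^0_eF(e)^2 .
\]

For a label query, restrict $F$ to edges with the given pattern, and write it as a multilinear polynomial in the signs $\xi_i$. Let $\ip{\Gamma_o}F$ be its value at the point with coordinates $\theta_i/u$ on marked pairs and $0$ on unmarked pairs. Over the random marking, these coordinates are independent, with mean $u\theta_i$ and second moment one, exactly like the $\xi_i$. So the label queries reproduce the contributions of the strong components to both right-hand sides of~\eqref{eq_one}. Adding the two kinds of queries proves~\eqref{eq_one}.

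\subsection{Proof of Lemma~\ref{lem_cert}}
The \emph{length} of a certificate is the sum of the sizes of its sets. We will use $n^j/(n)_j\le2^j$, valid for $j\le n/2$, to replace a uniform $j$-set by $j$ independent uniform nodes.

\emph{Length at most $D\ell^2$.} Put $O_0=\{i\}$. While $O_{t-1}$ is non-empty, some unused query $A_t$ of the certificate has $\min O_{t-1}\in\bar A_t$. Let $O_t=O_{t-1}\triangle\bar A_t$. The process ends at the empty set. Even if the nodes are added one at a time, the current set $O$ never has more than $D\ell^2+1\le q_0^2n/2$ elements.

Consider all sequences of distinct queries that obey these rules, and give a sequence of $t$ queries the weight $q_0^{|O_t|}$. We bound the expected total weight. In the next query, the node in the prescribed pair multiplies the weight by $1/q_0$. A further uniform node lies in a pair of $Q$, of $O$, or of neither. On average, it multiplies the weight by at most
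\[
\frac{2|Q|}n+\frac{2|O|}{nq_0}+q_0\le3q_0 .
\]
Since the queries form a Poisson process, each step multiplies the expected total weight by at most
\[
\sum_jr_j\frac{2n^{j-1}}{(j-1)!}\,\frac{(3q_0)^{j-1}}{q_0}\le\frac1{nq_0^2}\sum_jj(6q_0)^jW_j\le\frac{nq^2/L+1}{nq_0^2}\le\frac12 .
\]
Here we used the first bound on $W_j$ in Lemma~\ref{lem_rates} for $j\le J$. For $j>J$, we used the second bound and $bq_0\le1/\ell$. The initial weight is $q_0$, and a completed sequence has weight one. The expected number of completed sequences is therefore at most $q_0\sum_{t\ge1}2^{-t}=q_0$.

\emph{Length above $D\ell^2$.} Let $y$ assign the sign $1$ to the pairs in $Q$ and independent uniform signs to the others. Give each node the sign of its pair, and let $\rho$ be the average sign. The indicator that $A_1,\ldots,A_d$ form a certificate is $\E_y[y_i\prod_ty^{A_t}]$. For independent uniform sets of sizes $j_1,\ldots,j_d$, first replace those of size at most $b\ell$ by independent nodes, and then use this formula. The probability of a certificate is at most $\E_y\prod_t\chi_{j_t}$, where
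\[
\chi_j=(2|\rho|)^j\quad(j\le b\ell),\qquad\chi_j=|\E_{|A|=j}\,y^A|\quad(j>b\ell).
\]
It remains to sum $\E_y\prod_tW_{j_t}\chi_{j_t}/d!$ over $d\le D$ and sizes with total above $D\ell^2$.

The event $|\rho|>1/2$ has probability at most $\exp(-cn)$. By the third bound on $W_j$, it contributes at most $\exp(Cb\ell D-cn)$. This is negligible, since $b\ell D\le n\ell^5/L$.

If $|\rho|\le1/2$, we can form at least $n/4$ disjoint couples of nodes with opposite signs. By symmetry, $|\E y^A|$ is at most the probability that $A$ meets every couple evenly. A uniform $j$-set is a binomial set of density $j/n$, conditioned on an event of probability at least $1/(n+1)$. Hence $\chi_j\le(n+1)\exp(-j/4)$ for $j>b\ell$. The last two bounds of Lemma~\ref{lem_rates} now give
\[
1+\sum_jW_j\chi_j\exp(j/8)\le n^{\kappa+1}\exp(Cb\ell|\rho|).
\]
Moreover,
\[
\E\exp(Cb\ell D|\rho|)\le2\exp\big(Cb\ell Dq_0+C(b\ell D)^2/n\big)\le\exp(CD).
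\]
So this case contributes at most $\exp(-D\ell^2/8)\,n^{O(\kappa D)}$, which is negligible.

\section{Proofs of Results in Section~\ref{sec_cases}}
\subsection{Proof of Lemma~\ref{lem_layer}}
Planted edges have $z=\pm\sqrt m$, and form a fraction $\pi=K/(K+U)$ of the layer. The upper bound follows from subadditivity and~\eqref{eq_atom}. Its tightness for $qm\ge\ell^2$ is the second part of Lemma~\ref{lem_lower}.

Put $x=\min\{1,\sqrt{qm}\}$. Integrating $\cos(xy/\sqrt{qm})$ against $g_m-f_m$ gives
\[
\|f_m-g_m\|_1\ge c\pi\big(1-x^2/(2m)-\cos x\big)\ge c\pi x^2 .
\]
The first part of Lemma~\ref{lem_lower} then yields the lower bound. Its tightness for $qm\le1$ follows from~\eqref{eq_chi} with $t=1$, because $\delta_1=0$ and $|\delta_r|\le2\pi m^{r/2}$.

\subsection{Proofs of Corollaries~\ref{cor_uniform} and~\ref{cor_relay}}
On the range of Theorem~\ref{thm_easy}, Lemma~\ref{lem_layer} gives, up to negligible errors,
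\[
R(q)\ge\frac{K^2m^2}{\ell^{O(1)}nU}\quad(qm\le\ell^2),\qquad R(q)\ge cK\min\Big\{1,\frac m{nq}\Big\}\ge\frac{cKm}n\quad(qm\ge\ell^2).
\]
For $\gamma>1/2$, only the second case occurs. This proves the first part of Corollary~\ref{cor_uniform}. For the second part, note that $R(1)\le Km/n$ and $R(1/m)\le CK^2m^2/(nU)$. Apply Theorem~\ref{thm_hard} with $L$ a small power of $n$, at $q=1$ if $\beta<1-\gamma$, and at $q=1/m$ otherwise.

In Corollary~\ref{cor_relay}, the first layer has gain at least $cn^{0.02}$ at all relevant scales $q\le n^{-0.12}$. If $\gamma=0.15$, the second layer has gain at least $cn^{0.15}$ for $q\ge n^{-0.12}$, and Theorem~\ref{thm_easy} applies. If $\gamma=0.05$, the two gains at $q=n^{-0.05}$ are $O(n^{-0.05})$ and $O(n^{-0.9})$. Theorem~\ref{thm_hard} then applies with $L=n^{0.04}$.

\end{document}
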